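# A SHORT CONVERGENCE PROOF FOR THE MULTISCENARIO APPROACH TO WORST-CASE SHAPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caubet, Dambrine, Gargantini, and Maynadier proved a convergence theorem for volume minimization under a worst-case constraint: when the set of loads is exhausted by increasing subsets, the optimal shapes converge, up to a subsequence, to a solution of the full problem. We give a short, self-contained proof for any closed class of uniformly bounded shapes satisfying a uniform cone condition with open cones. The constraint is only assumed to be lower semicontinuous in the load and, separately, in the shape for the Hausdorff metric. The original argument uses continuity in both variables, and two examples show that convexity on the set of loads and shape differentiability cannot replace it. Our proof needs neither the continuity of the volume nor that of the worst-case functional.

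**Key words.** worst-case optimization, shape optimization, Hausdorff convergence, cone condition, semi-infinite programming

**MSC codes.** 49Q10, 49J45, 90C34

## 1. Introduction.

A structure that must withstand a whole range of loads is often designed against a few scenarios. The main theorem of Caubet, Dambrine, Gargantini, and Maynadier [4, Theorem 2.7] justifies this practice as the list of scenarios grows. The purpose of this note is to shorten its proof, including the geometric part that [4] takes from the literature.

**Problem statement.** Let $\mathcal S_{\rm adm}$ be a class of open subsets of $\mathbb R^d$, let $\mathcal G$ be a set of loads, and let $\tau\in\mathbb R$ be a threshold. A function $h:\mathcal G\times\mathcal S_{\rm adm}\to\mathbb R$ measures the response of a shape to a load. For $\mathcal A\subset\mathcal G$ we consider the problem

$$
\mathrm P(\mathcal A)\qquad
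\left|\begin{array}{l}
\text{minimize } \operatorname{Vol}(\Omega) \text{ over } \Omega\in\mathcal S_{\rm adm},\\
\text{subject to } h(\mathbf g,\Omega)\le\tau \text{ for all } \mathbf g\in\mathcal A .
\end{array}\right.
$$

The worst-case problem is $\mathrm P(\mathcal G)$. Given subsets $\mathcal G_1\subset\mathcal G_2\subset\cdots$ with dense union in $\mathcal G$, the question is whether solutions of $\mathrm P(\mathcal G_n)$ approach solutions of $\mathrm P(\mathcal G)$.

**State of the art.** The proof in [4] first studies the feasible sets, which are shown to be closed through the continuity of $\Omega\mapsto\sup_{\mathcal G_n}h(\cdot,\Omega)$. It then invokes the compactness theorem for the uniform cone condition, due to Chenais [5] and presented by Henrot and Pierre in [7, Theorem 2.4.10]. It concludes by contradiction from the continuity of the volume on that class. This continuity comes from the part of Chenais's theorem which upgrades Hausdorff convergence to convergence of characteristic functions.

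Passing to the limit in relaxed problems is a standard device of semi-infinite programming. See Blankenship and Falk [1], Reemtsen [8], the survey [10], and the short argument in [6, Lemma 2], where the objective and the constraint are continuous. It is also well known that the volume is lower semicontinuous for the Hausdorff convergence of open sets; see [7, section 2.2] and [3].

**Contribution and organization of the paper.** The proof given in section 2 rests on the observation that half of Chenais's theorem is unnecessary. The approximate problems are relaxations, so their optimal volumes are automatically bounded above by the volume of any fully feasible shape. The opposite inequality is Fatou's lemma. The only geometric fact left to prove is that the cone condition passes to the limit, which takes a few lines. Testing the constraint on one load at a time then removes the study of the feasible sets and of the suprema.

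The individual ideas are classical. The limit argument is that of semi-infinite programming, and Lemma 2.3 is a shortened form of the corresponding step in [5, 7]. The gain lies in what can be omitted: the only substantial results we quote are Blaschke's selection theorem and Fatou's lemma.

We assume that $h$ is lower semicontinuous in each variable separately. This is weaker than the continuity used in the proof of [4], although that continuity is not spelled out in the assumptions (i)–(ii) listed there. In section 3 we recover the theorem of [4] and show that it would be false if (i)–(ii) were read without any such continuity.

## 2. A direct proof of convergence.

### 2.1. The topology on shapes and the cone condition.

Fix $\varepsilon>0$ and a nonempty compact set $\mathcal B\subset\mathbb R^d$. Let $\mathcal O(\mathcal B)$ be the class of open subsets of $\mathbb R^d$ contained in $\mathcal B$. For $\Omega\in\mathcal O(\mathcal B)$, the set $\mathcal B\setminus\Omega$ is compact and contains $\partial\mathcal B\neq\emptyset$.

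**Definition 2.1** (Hausdorff metric). *For $\Omega,\Omega'\in\mathcal O(\mathcal B)$ we set $m_{\rm H}(\Omega,\Omega')=\mathrm d_{\rm H}(\mathcal B\setminus\Omega,\mathcal B\setminus\Omega')$, where*

$$
\mathrm d_{\rm H}(K,K')=\max\Big\{\max_{x\in K}\operatorname{dist}(x,K'),\ \max_{x\in K'}\operatorname{dist}(x,K)\Big\}.
$$

Convergence of shapes always refers to $m_{\rm H}$. Blaschke's theorem [2, Theorem 7.3.8] states that the nonempty compact subsets of a compact metric space form a compact space for $\mathrm d_{\rm H}$. A limit $K$ of sets $\mathcal B\setminus\Omega_n$ still contains $\partial\mathcal B$, so $\mathcal B\setminus K$ is open in $\mathbb R^d$. Hence $\mathcal O(\mathcal B)$ is compact.

We use only two properties of a convergent sequence $\Omega_n\to\Omega$:

- **(a)** if $y\in\Omega$, then $y\in\Omega_n$ for all large $n$;
- **(b)** if $z\notin\Omega$, then there are points $z_n\notin\Omega_n$ with $z_n\to z$.

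Property (a) holds as soon as $m_{\rm H}(\Omega_n,\Omega)<\operatorname{dist}(y,\mathcal B\setminus\Omega)$. For (b), take a point of $\mathcal B\setminus\Omega_n$ nearest to $z$ if $z\in\mathcal B$, and take $z_n=z$ otherwise.

**Definition 2.2** ($\varepsilon$-cone condition). *For a unit vector $\xi$, consider the open cone*

$$
C(\xi)=\{v\in\mathbb R^d:\ |v|<\varepsilon,\ \ v\cdot\xi>|v|\cos\varepsilon\}.
$$

*A set $\Omega\in\mathcal O(\mathcal B)$ belongs to $\mathcal D_\varepsilon(\mathcal B)$ if every $x\in\partial\Omega$ admits a unit vector $\xi$ such that*

$$
y+C(\xi)\subset\Omega\qquad\text{for all } y\in\overline\Omega \text{ with } |y-x|<\varepsilon. \tag{2.1}
$$

**Lemma 2.3.** *The class $\mathcal D_\varepsilon(\mathcal B)$ is closed in $\mathcal O(\mathcal B)$.*

*Proof.* Let $\Omega_n\to\Omega$ with $\Omega_n\in\mathcal D_\varepsilon(\mathcal B)$, and let $x\in\partial\Omega$. By (a) and (b), any ball centered at $x$ meets both $\Omega_n$ and its complement for large $n$, and therefore meets $\partial\Omega_n$. So there are points $x_n\in\partial\Omega_n$ with $x_n\to x$. Let $\xi_n$ be a direction given by (2.1) for $\Omega_n$ at $x_n$. Along a subsequence, $\xi_n$ tends to a unit vector $\xi$.

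Suppose that (2.1) fails for $\Omega$, $x$, and $\xi$. Then there are $y\in\overline\Omega$ and $z\notin\Omega$ with

$$
|y-x|<\varepsilon,\qquad z-y\in C(\xi).
$$

These conditions consist of strict inequalities, so they survive small changes of $x$, $y$, $z$, and $\xi$. In particular, we may assume that $y\in\Omega$. Take $z_n$ as in (b). For large $n$ we have $y\in\Omega_n$ by (a), together with $|y-x_n|<\varepsilon$ and $z_n-y\in C(\xi_n)$. The choice of $\xi_n$ gives $z_n\in\Omega_n$, a contradiction. ∎

### 2.2. Main result.

Let $\mathcal G$ be a metric space. We assume the following:

- **(H1)** for every $\Omega\in\mathcal S_{\rm adm}$, the function $h(\cdot,\Omega)$ is lower semicontinuous on $\mathcal G$;
- **(H2)** for every $\mathbf g\in\mathcal G$, the function $h(\mathbf g,\cdot)$ is lower semicontinuous on $\mathcal S_{\rm adm}$ for $m_{\rm H}$.

**Theorem 2.4.** *Let $\mathcal S_{\rm adm}$ be a closed subset of $\mathcal D_\varepsilon(\mathcal B)$, and let $h$ satisfy* (H1) *and* (H2)*. Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be subsets of $\mathcal G$ with dense union, and let $\Omega_n$ be a solution of $\mathrm P(\mathcal G_n)$ for each $n$. Then $\{\Omega_n\}$ has a convergent subsequence, and the limit of every convergent subsequence is a solution of $\mathrm P(\mathcal G)$.*

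*Proof.* By Lemma 2.3, $\mathcal S_{\rm adm}$ is closed in the compact space $\mathcal O(\mathcal B)$. Thus convergent subsequences exist, and their limits lie in $\mathcal S_{\rm adm}$. Let $\Omega_{n_k}\to\Omega_\infty$ be any of them.

*Feasibility.* A load $\mathbf g\in\bigcup_n\mathcal G_n$ belongs to $\mathcal G_{n_k}$ for all large $k$, so (H2) gives

$$
h(\mathbf g,\Omega_\infty)\le\liminf_{k\to\infty}h(\mathbf g,\Omega_{n_k})\le\tau. \tag{2.2}
$$

The set $\{\mathbf g\in\mathcal G: h(\mathbf g,\Omega_\infty)\le\tau\}$ is therefore dense. It is closed by (H1), so it equals $\mathcal G$.

*Optimality.* Let $\Omega$ be feasible for $\mathrm P(\mathcal G)$. It is then feasible for every $\mathrm P(\mathcal G_n)$, so $\operatorname{Vol}(\Omega_n)\le\operatorname{Vol}(\Omega)$. Property (a) says that $\mathbf 1_{\Omega_\infty}\le\liminf_k\mathbf 1_{\Omega_{n_k}}$ pointwise. By Fatou's lemma,

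$$
\operatorname{Vol}(\Omega_\infty)\le\liminf_{k\to\infty}\operatorname{Vol}(\Omega_{n_k})\le\operatorname{Vol}(\Omega). \qquad ∎ \tag{2.3}
$$

*Remark.* The sequence $\operatorname{Vol}(\Omega_n)$ is nondecreasing. Taking $\Omega=\Omega_\infty$ in (2.3) shows that it converges to the optimal value of $\mathrm P(\mathcal G)$. Convergence of the volumes is thus a consequence of the proof and not one of its ingredients.

## 3. The role of the assumptions.

### 3.1. Recovering the original theorem.

In [4, Theorem 2.7], $\mathcal G$ is a compact convex subset of a finite-dimensional space $\mathcal Y$, the sets $\mathcal G_n$ are compact, and the feasible sets are nonempty. The listed assumptions on $h$ are that

- (i) it is convex and bounded in the load;
- (ii) it is shape differentiable for each load.

The proof of [4, Proposition 2.6] applies them as follows.

First, $h(\cdot,\Omega)$ is taken to be convex on the space $\mathcal Y$. A finite convex function on a finite-dimensional space is continuous [9, Corollary 10.1.1], so (H1) holds.

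Second, the constraint is taken to be continuous in the shape for $m_{\rm H}$, in accordance with the setting of [4, section 2.1]. This gives (H2). If one prefers to assume only the continuity of the functions $\Phi_m=\sup_{\mathbf g\in\mathcal G_m}h(\mathbf g,\cdot)$, our proof is unchanged except that (2.2) becomes

$$
h(\mathbf g,\Omega_\infty)\le\Phi_m(\Omega_\infty)=\lim_{k\to\infty}\Phi_m(\Omega_{n_k})\le\tau\qquad\text{for } \mathbf g\in\mathcal G_m .
$$

The theorem of [4] follows. No further use is made of convexity, differentiability, compactness of $\mathcal G$, or finite dimension, and the feasibility of $\mathrm P(\mathcal G)$ is obtained as a conclusion.

*Remark.* In [7, Definition 2.4.1] the angular inequality defining the cone is written with $\ge$. The resulting class is contained in $\mathcal D_\varepsilon(\mathcal B)$, but it need not be closed: for small $\varepsilon$, large triangles whose smallest angle decreases to $2\varepsilon$ belong to it, while their limit does not. This is why we use open cones. With the other convention, Theorem 2.4 still covers every compact class $\mathcal S_{\rm adm}$, since such a class is closed in $\mathcal D_\varepsilon(\mathcal B)$. Compactness is the property on which [4] relies.

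### 3.2. Two counterexamples.

Neither (H1) nor (H2) can be deleted from Theorem 2.4, even if one adds convexity on $\mathcal G$ and shape differentiability in the sense of Hadamard. In both examples $d=2$, $\varepsilon=1/10$, and $\mathcal B=[-2,2]^2$.

**Example 3.1** (convexity on $\mathcal G$ does not replace (H1)). Let $\mathcal S_{\rm adm}$ consist of two discs centered at the origin, of areas $1$ and $2$. Take $\mathcal G=[0,1]$, $\mathcal G_n=[0,1-1/n]$, $\tau=1/2$, and

$$
h(g,\Omega)=0\ \text{ for } g<1,\qquad h(1,\Omega)=1/\operatorname{Vol}(\Omega).
$$

This function is convex and bounded on $\mathcal G$, is shape differentiable, and satisfies (H2). The small disc solves every $\mathrm P(\mathcal G_n)$, but only the large disc is feasible for $\mathrm P(\mathcal G)$.

**Example 3.2** (shape differentiability does not replace (H2)). Let $s$ be the $1$-periodic piecewise affine function with nodes $s(0)=0$, $s(1/4)=1/4$, $s(3/4)=-1/4$, and $s(1)=0$. Set

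$$
\Omega_n=\{(x_1,x_2):\ 0<x_1<1,\ \ 0<x_2<1+s(nx_1)/n\}.
$$

These polygons have area $1$ and perimeter $3+\sqrt2$. They converge to the square $Q=(0,1)^2$, of perimeter $4$. Since their upper boundaries are $1$-Lipschitz graphs, the sets $\Omega_n$ and $Q$ satisfy (2.1) with $\xi=(\pm1,\pm2)/\sqrt5$, the signs being those of $1/2-x_1$ and $1/2-x_2$ (either sign in case of a tie). Hence $\mathcal S_{\rm adm}=\{\Omega_n:n\ge1\}\cup\{Q\}$ is a closed subset of $\mathcal D_\varepsilon(\mathcal B)$.

Take $\mathcal G=\mathcal G_n=\{0\}$, $h(0,\Omega)=-\operatorname{Per}(\Omega)$, and $\tau=-3-\sqrt2$. Assumptions (i) and (H1) are trivial. The function $h$ is shape differentiable, because for a polygon with unit tangent $t$ and small $\theta\in W^{1,\infty}(\mathbb R^2)^2$,

$$
\operatorname{Per}\big((\mathrm{Id}+\theta)\Omega\big)=\int_{\partial\Omega}|t+\partial_t\theta|
=\operatorname{Per}(\Omega)+\int_{\partial\Omega}t\cdot\partial_t\theta+O\big(\|\theta\|_{W^{1,\infty}}^2\big).
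$$

Each $\Omega_n$ solves $\mathrm P(\mathcal G_n)$, but the limit $Q$ violates the constraint.

## 4. Conclusions and perspectives.

On a closed class of uniformly bounded shapes with the $\varepsilon$-cone condition, convergence of the multiscenario approach requires only that the constraint be separately lower semicontinuous. The cone condition serves only to keep the limit admissible, so the same proof applies to any closed subset of $\mathcal O(\mathcal B)$.

We have not addressed the verification of (H2) for a particular state equation. It is a question separate from the convergence theorem, and for linear elasticity [4] appeals to the stability theory of [5]. Since lower semicontinuity suffices, one may hope to treat some mechanical constraints on larger classes of shapes.
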